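# Smoothing a Multivariate Performance Measure Can Be as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Saha and Vishwanathan (2011) applied Nesterov's smoothing to the support vector method for the precision/recall break-even point (PRBEP). Their smoothed gradient costs $O(n\log n)$ on $n$ examples, as does a sub-gradient, and they proposed to extend the scheme to other contingency table measures. We determine how expensive such an extension can be. PRBEP inspects a ranking at one cut-off. We construct an explicit loss with $O(\log n)$ cut-offs whose sub-gradient still costs $O(n\log n)$, but whose smoothed gradient is equivalent to general sparse linear programming under nearly linear time reductions. The hardness holds for every smoothing parameter and every sufficiently regular prox-function on the cube. Seventeen cut-offs already make the gradient P-hard, and the exact gradient can require $\Omega(n^2/\log^4 n)$ bits. We also show that the obstacle comes from smoothing with a prox-function. A different smoothing, with the same iteration bound, has a nearly linear time gradient for all of these losses and for the $F_1$-score.

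## 1 Background and Introduction

Classifiers are often judged by a function of their contingency table. Consider examples $(\mathbf x_i,y_i)_{i=1}^n$ with $\|\mathbf x_i\|\le R$ and $y_i=\pm1$, of which $n_+$ are positive and $n_-$ negative. Joachims (2005) trains a linear classifier by minimizing $\frac\lambda2\|\mathbf w\|^2+f(A^\top\mathbf w)$, where $A$ has columns $-\frac2ny_i\mathbf x_i$ and

$$f(a)=\max_{\xi\in\{0,1\}^n}\big[\Delta(b,c)+\langle a,\xi\rangle\big].\tag{1}$$

The labeling $\xi$ marks the misclassified examples, of which $b$ are positive and $c$ negative. The table $\Delta$ gives the loss of each *cell* $(b,c)$, and the value $-\infty$ excludes a cell.

A labeling in cell $(b,c)$ predicts $n_++c-b$ positives. A diagonal of the table therefore corresponds to a *cut-off* in the ranked list. PRBEP uses one cut-off, with $\Delta(b,b)=b/n_+$. For a table with $O(\log n)$ cut-offs, a sub-gradient of $f$ costs $O(n\log n)$: sort each class, form prefix sums, and scan the finite cells.

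Zhang et al. (2011) smooth $f$ so that an accelerated method needs $O^*(\min\{1/\epsilon,1/\sqrt{\lambda\epsilon}\})$ iterations, independently of $n$. To turn this into a gain in running time, they show that the smoothed gradient for PRBEP is as cheap as a sub-gradient. We ask how far this second result extends.

### 1.1 The Smoothed Gradient and Its Cost

Let $g=f^*$ be the Fenchel dual of $f$; its domain lies in $[0,1]^n$. Let $d$ be a *prox-function*, that is, a continuous $1$-strongly convex function on $[0,1]^n$. For $\mu>0$, the smoothed risk $(g+\mu d)^*(A^\top\mathbf w)$ of Nesterov (2005) has gradient $A\beta^*(A^\top \mathbf w)$, where

$$\beta^*(a)=\operatorname*{argmax}_{\beta\in[0,1]^n}\ \langle a,\beta\rangle-g(\beta)-\mu d(\beta).\tag{2}$$

The data $\mathbf x_i=-y_i\mathbf e_i$ have one nonzero feature each and give $A=\frac2nI$. Hence computing the gradient requires solving (2) for arbitrary $a$.

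Call $d$ *$\Lambda$-regular* if it has a $\Lambda$-Lipschitz gradient on $Q'=(\frac1{2n},1-\frac1{2n})^n$; necessarily $\Lambda\ge1$. The choice $d=\frac12\|\beta\|^2$ of Zhang et al. is $1$-regular. The sum of negative binary entropies is $4n$-regular.

A *linear program* will be an integer system $Cz\le r$, without zero rows or columns, that is promised to have a solution with entries in $[0,1]$. Its *size* $s$ is the total bit length of the nonzero entries of $(C\ r)$, and $\Gamma$ is the largest $\ell_1$ norm of a row of $(C\ r)$. A *$\delta$-solution* satisfies $Cz\le r+\delta\mathbf 1$. Bounded optimization problems reduce to this form by rescaling and bisection.

Our losses have $n_+=n_-=n/2$. They average the two squared error rates at a prescribed set of cut-offs:

$$\Delta_{B,k}(b,c)=\begin{cases}\frac12\big[(b/n_+)^2+(c/n_-)^2\big]&\text{if }c-b\in\mathcal D,\\-\infty&\text{otherwise.}\end{cases}\tag{3}$$

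Here $B\ge2$ is a power of two, $k\ge1$, and $n=144(2k+1)(k+8)B^{k+1}$. The set $\mathcal D$ is given in (5). It has $2k+15$ elements and depends only on $B$ and $k$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Take a linear program of size $s\le B^k/C_0$, any $\mu>0$, any $\Lambda$-regular $d$, any $\delta\in(0,1]$, and*

$$0<\tau\le\frac{\delta}{(1+\mu)\Lambda\Gamma^2n^4}.\tag{4}$$

*One can construct $a\in\mathbb R^n$ such that, for the loss $\Delta_{B,k}$, any $\tilde\beta$ with $\|\tilde\beta-\beta^*(a)\|\le\tau^2/(4\Lambda n^2)$ yields a $\delta$-solution. Encoding and decoding each take $O(n\log n)$ arithmetic operations and one evaluation of $\nabla d$.*

Thus the loss is fixed in advance, the linear program enters only through the scores, and a single gradient solves it.

To state the consequences, define the *exponent* of a problem as the infimum of all $\alpha$ with this property: for every constant $K$, instances of size $m$ with numerators and denominators at most $m^K$ can be solved to accuracy $m^{-K}$ in time $O(m^\alpha)$. For (2), the input is $(a,\mu)$ and the size is $n$. Let $\alpha_{\rm LP}$ be the exponent of linear programming.

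**Corollary 2.** *Let $d=\frac12\|\beta\|^2$.*

*(a) For the losses $\Delta_{2,k}$, which have $O(\log n)$ cut-offs, problem (2) has exponent exactly $\alpha_{\rm LP}$.*

*(b) For fixed $k$ and the losses $\Delta_{B,k}$, its exponent is at least $\frac k{k+1}\alpha_{\rm LP}$.*

*(c) For the losses $\Delta_{B,1}$, which have 17 cut-offs, solving (2) to accuracy $2^{-n}$ is P-hard under NC reductions.*

*(d) For the losses $\Delta_{2,k}$, there are inputs with $O(\log n)$-bit entries for which the coordinates of $\beta^*$, written as fractions, take $\Omega(n^2/\log^4n)$ bits in total.*

We know of no algorithm showing $\alpha_{\rm LP}<2$. Even for polynomially conditioned sparse linear equations, the best bound we know is the $\tilde O(s^2)$ of Kelner (2026). If $\alpha_{\rm LP}\ge2$, then the smoothed gradient needs $n^{2-o(1)}$ time with $O(\log n)$ cut-offs, and $n^{4/3-o(1)}$ time with 19.

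The next result shows that a different kind of smoothing avoids this cost. Call a finite table *Monge* if $\Delta(b,c)+\Delta(b',c')\le\Delta(b,c')+\Delta(b',c)$ whenever $b\le b'$ and $c\le c'$.

**Theorem 3.** *For every table with $m\ge1$ finite cells and every $\epsilon>0$, there is a convex $G$ with $|G-f|\le\epsilon/2$ such that $G(A^\top\mathbf w)$ has a $(40R^2/\epsilon)$-Lipschitz gradient. Given the finite cells, $\nabla G$ can be computed exactly in $O((n+m)\log n)$ arithmetic operations. For Monge tables whose entries can be evaluated in constant time, including that of the $F_1$-score, $G$ can be chosen so that $O(n\log n)$ expected operations suffice.*

### 1.2 Related Work

Zhang et al. (2011) solve (2) for PRBEP, treat ROCArea by a parallel construction, and leave further tables, such as $F_1$, to future work. Zhang et al. (2010) handle general tables in $O(n^2)$ time per gradient by placing an entropy on the simplex of all labelings. The resulting iteration bound grows with $n$.

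Gaps between maximization and its smoothed versions are known elsewhere. Pillutla et al. (2018) point out that log-sum-exp smoothing is #P-hard for cuts and matchings. Combettes and Pokutta (2021) compare the best known costs of projection and linear minimization on standard sets. We are not aware of an earlier hardness result for (2), where the loss depends on just two counts.

Our notion of equivalence follows Kyng and Zhang (2017), who study structured linear systems, and Ding et al. (2022), who sharpen Itai's (1978) reduction from linear programming to two-commodity flow. The pairing of binary digits in Section 2.1 comes from this line of work. The routing in Section 2.3 rests on the networks of Beneš (1964) and Waksman (1968). The new observation is that a tie between two sorted scores imposes a three-term linear constraint, and that a fixed table lets the scores connect such constraints in an arbitrary pattern.

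Theorem 3 uses a form of randomized smoothing (Duchi et al., 2012) with only one or two random variables. It was suggested by the link between thresholding and proximal maps of submodular functions (see Bach, 2013).

### 1.3 Notation and Paper Outline

Norms are Euclidean unless marked otherwise. For $h\in\mathbb R^n$, we write $h^+$ and $h^-$ for its restrictions to the two classes. Section 2 encodes a linear program in the local shape of $f$. Section 3 recovers a solution from the gradient. Section 4 proves Theorem 3, and Section 5 concludes. Appendix A gives the reduction from (2) back to linear programming.

## 2 Reformulating a Linear Program

### 2.1 Midpoint Systems

A *midpoint system* has variables $t_0,t_1,\dots$ and constraints of the forms

$$t_i+t_l-2t_j=0\qquad\text{and}\qquad t_i+t_l-2t_j\le0.$$

We take the entries of $z$ as variables, together with $t_0$ and $t_1$, which stand for the constants $0$ and $1$.

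Consider one row of the linear program, and let $2^e<2\Gamma$ be the least power of two that is at least its $\ell_1$ norm. Move terms so that both sides have nonnegative coefficients. Add multiples of $t_0$ until the coefficients on each side sum to $2^e$, and split every coefficient into powers of two.

While a side has several terms, its smallest power occurs an even number of times. Replace two such terms $2^ut_i+2^ut_l$ by $2^{u+1}t_j$, where $t_j$ is new, and impose $t_i+t_l-2t_j=0$. Eventually the row reads $2^et_i\le2^et_j$, and we impose $t_i+t_i-2t_j\le0$. The number of constraints is linear in the bit length of the row.

Suppose all these constraints hold up to an error $\delta'$. On each side there are at most $2^{e-u-1}$ replacements at level $u<e$, and each changes that side by at most $2^u\delta'$. So the row holds up to $(e+\frac12)2^e\delta'\le4\Gamma^2\delta'$.

Finally, add the trivial equality $t_i+t_i-2t_i=0$ for every variable. We have shown the following.

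**Lemma 4.** *The midpoint system has $O(s)$ constraints. It has a solution with entries in $[0,1]$, $t_0=0$ and $t_1=1$. Any assignment with $t_0=0$ and $t_1=1$ that satisfies it up to $\delta'$ contains a $4\Gamma^2\delta'$-solution of the linear program.*

We choose $C_0$ so that there are at most $B^k/4$ constraints.

### 2.2 The Contingency Table

Set

$$N=B^k,\qquad H=3BN,\qquad M=(4k+2)H,\qquad P=12(k+8)M=n/2.$$

Let $\sigma_1,\dots,\sigma_{k+7}$ be the numbers

$$3B^j\ \ (0\le j\le k+1),\qquad H\pm2,\qquad(4k+1)H,\qquad(4k+1)H\pm2,$$

all of which are less than $M$. The cut-offs are

$$\mathcal D=\{0\}\cup\{6Mj,\ 6Mj-\sigma_j:\ 1\le j\le k+7\}.\tag{5}$$

The table represents the graph on nodes $0,\dots,M-1$ whose edges are the pairs $\{i,i+\sigma_j\}$. We identify node $i$ with the index $b=3M+i$, and edge $\{i,i+\sigma_j\}$ with the index $c=3M+6Mj+i$.

**Lemma 5.** *Let $b$ be a node or lie in $\{0,P\}$, and let $c$ be an edge or lie in $\{0,P\}$. Then $c-b\in\mathcal D$ exactly when $b$ is an endpoint of $c$, or $b=c\in\{0,P\}$.*

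*Proof.* Let $c$ be the edge $\{i,i+\sigma_j\}$ and let $b$ be node $i'$. Then $c-b>0$. It equals $6Mj'-\sigma$, with $\sigma\in\{0,\sigma_{j'}\}$, exactly when $6M(j'-j)=i-i'+\sigma$. The right side has absolute value less than $2M$, so this means $j'=j$ and $i'=i+\sigma$.

If instead $b=0$, the right side becomes $3M+i+\sigma\in(0,6M)$, and there is no solution. The remaining cases follow because nodes and edges have indices in $(0,P/2)$, while $\mathcal D\subset[0,P/2)$. ∎

### 2.3 Wiring the Constraints

Give each variable a *high* copy and a *low* copy, and call $0,\dots,N-1$ *tracks*. Number the constraints from zero. Constraint $m$, with left side $t_i+t_l-2t_j$, receives the tracks $o=4m+1+\iota$ for $\iota=-1,0,1$. Label them, in this order, by high $t_i$, low $t_j$ and high $t_l$. The *terminal* of such a track is the node

$$(4k+1)H+3o-2\iota=(4k+1)H+12m+3+\iota.$$

The three terminals of a constraint are consecutive, and we call the middle one a *center*.

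We now connect terminals that carry the same label. Let $\pi$ permute the tracks so that each label forms one cycle and unlabeled tracks are fixed. We use the following classical fact (Beneš, 1964; Waksman, 1968). Every permutation of $\{0,1\}^q$ is a composition of $2q$ permutations that each affect only one bit, the bits being taken in the order $1,\dots,q,q,\dots,1$. These factors can be found in $O(q2^q)$ time. Grouping them gives $\pi=\pi_{2k}\circ\dots\circ\pi_1$, where each $\pi_j$ affects one base-$B$ digit.

For $0\le o<N$, $0\le u<B$ and $0\le\ell\le4k$, write $[o,u,\ell]$ for the node $3o+3Nu+H\ell$, and call $\ell$ its layer. Changing $u$, $\ell$, or a digit of $o$ by one follows an edge.

The path of track $o$ starts at $[o,0,0]$. For $j=1,\dots,2k$, with current track $o'$, it does the following.

- It moves $u$ to the value of the affected digit in $\pi_j(o')$, and goes up one layer.
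- It moves that digit to the value $u$, and goes up one layer.

In layer $4k$ it moves $u$ to $0$, and so ends at $[\pi(o),0,4k]$.

In an even layer, each path stays on its own track. In an odd layer, it keeps $u$ and the unaffected digits fixed, and these determine $\pi_j(o')$. Hence the paths are node-disjoint.

Keep the paths of the labeled tracks, and join the terminal of each such track $o$ to $[o,0,0]$ and to $[o,0,4k]$. These are edges, of lengths $(4k+1)H-2\iota$ and $H-2\iota$. We obtain node-disjoint cycles, called *wires*. Each copy of a variable has one wire, which passes through all of its terminals.

Call $b$ *used* if it is a node of a wire or lies in $\{0,P\}$. Call $c$ *used* if it is an edge of a wire or lies in $\{0,P\}$. All used indices are multiples of $3$, except the outer terminals of the constraints. Terminals of different constraints are at least $10$ apart, and a terminal is at least $5$ away from every used $b$ that is not a terminal. Together with Lemma 5, this gives the two facts that we need.

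**Property 6.** *(i) The finite cells with both indices used are $(0,0)$, $(P,P)$, and the incident node-edge pairs of the wires. (ii) No two used $c$ differ by $2$. Two used $b$ differ by $2$ only if a center lies between them.*

### 2.4 Choosing the Scores

Set $U_b=1$ and $V_c=1$ on the wires of high copies. Set them to $0$ at all other used indices. At unused indices, set $U_b=-\frac12$ and $V_c=\frac32$. With $\kappa=2/n^2$, define for $1\le b,c\le P$

$$\theta^+_b=\kappa(1-2b+U_b-U_{b-1}),\qquad\theta^-_c=\kappa(1-2c-V_c+V_{c-1}).$$

Then

$$\begin{aligned}\theta^+_b-\theta^+_{b+1}&=\kappa(2+2U_b-U_{b-1}-U_{b+1}),\\ \theta^-_c-\theta^-_{c+1}&=\kappa(2-2V_c+V_{c-1}+V_{c+1}).\end{aligned}$$

The first difference vanishes when $b$ is a center. In every other case, Property 6(ii) shows that at most one of the two neighboring indices is used, so the difference is at least $\kappa/2$. Thus both classes are sorted, and the only ties are at the centers.

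The finite entries of (3) are $\kappa(b^2+c^2)$. The prefix sums of $\theta^+$ and $\theta^-$ are $\kappa(U_b-b^2)$ and $-\kappa(V_c+c^2)$. So the best labeling in a finite cell has value $\kappa(U_b-V_c)$ in (1). This is zero if both indices are used, and negative otherwise. Hence $f(\theta)=0$.

Call the labelings of value zero *active*. All finite values are multiples of $\kappa/2$, so

$$\text{every inactive labeling has value at most }-n^{-2}.\tag{6}$$

For a perturbation $h\in\mathbb R^n$, put $X_b=\sum_{i\le b}h_i^+$ and $Y_c=-\sum_{i\le c}h^-_i$. Active labelings lie in the cells of Property 6(i) and are of two kinds.

- The *prefix labeling* marks the first $b$ positives and the first $c$ negatives. It has $\langle\xi,h\rangle=X_b-Y_c$.
- If $b$ is a center, the *swapped labeling* marks positive $b+1$ in place of positive $b$. It has $\langle\xi,h\rangle=(X_b-Y_c)+(X_{b-1}+X_{b+1}-2X_b)$.

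Let $\mathcal F$ consist of all active prefix labelings, together with one swapped labeling at the center of each equality constraint. Then $|\mathcal F|\le2M+2+N/4\le n$. Let $\beta^0\in\partial f(\theta)$ be the average of $\mathcal F$, which can be found by counting in $O(n)$ time. Since $\mathbf 0,\mathbf 1\in\mathcal F$, we have $\beta^0\in[\frac1n,1-\frac1n]^n$. Define the convex function

$$\varphi(h)=f(\theta+h)-\langle\beta^0,h\rangle\ge0.$$

For each variable $t_i$, fix a terminal $b$ of its high copy and set $t_i(h)=X_b$. Define $v\in\{0,\pm1\}^n$ by $\langle v,h\rangle=t_1(h)-t_0(h)$. The next lemma says that $\varphi$ is a penalty function for the midpoint system.

**Lemma 7.** *(i) For every $h$, the values $t_i(h)$ satisfy the midpoint system up to $5n^2\varphi(h)$. (ii) There is an $h^\circ$ with $\|h^\circ\|_\infty\le1$, $\langle v,h^\circ\rangle=1$ and $\varphi(h^\circ/n^3)=0$.*

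*Proof.* (i) Let $\omega$ be the maximum of $\langle\xi,h\rangle$ over active $\xi$, and let $\eta=n\varphi(h)$. Since $f(\theta+h)\ge\omega$, the nonnegative numbers $\omega-\langle\xi,h\rangle$ have average at most $\varphi(h)$ over $\mathcal F$. Therefore

$$\omega-\eta\le\langle\xi,h\rangle\le\omega\qquad(\xi\in\mathcal F).\tag{7}$$

Comparing the two prefix labelings of a wire edge shows that $X$ differs by at most $\eta$ between its endpoints. Thus $X$ varies by at most $M\eta\le n\eta/4$ on a wire.

Comparing a swapped labeling with the prefix labeling of the same cell gives $X_{b-1}+X_{b+1}-2X_b\le\eta$ at each center. For an equality constraint, (7) also gives the lower bound $-\eta$.

The trivial equality for $t_i$ links its two wires. Consequently $|X_b-t_i(h)|\le n\eta/2+\eta/2\le n\eta$ on both of them. Every constraint therefore holds up to $\eta+4n\eta\le5n^2\varphi(h)$.

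(ii) Take the solution $t$ of Lemma 4. Set $X_b$ and $Y_c$ equal to $t_i$ on both wires of $t_i$, and to zero elsewhere. This determines $h^\circ$, with $\|h^\circ\|_\infty\le1$ and $\langle v,h^\circ\rangle=1$. The product $\langle\xi,h^\circ\rangle$ is zero on $\mathcal F$ and nonpositive on all active labelings. Since $\|h^\circ/n^3\|_1\le n^{-2}$, (6) gives $f(\theta+h^\circ/n^3)=0$. Also $\langle\beta^0,h^\circ\rangle=0$. ∎

## 3 Reading the Solution off the Gradient

### 3.1 Proof of Theorem 1

The scores that encode the linear program are

$$a=\theta+\mu\nabla d(\beta^1),\qquad\text{where }\beta^1=\beta^0+\tau v\in Q'.$$

Put $\psi(\beta)=g(\beta)-\langle\theta,\beta\rangle$. Then $\psi\ge0$, $\psi(\beta^0)=0$, and

$$\psi(\beta)=\sup_h\ \langle\beta-\beta^0,h\rangle-\varphi(h).\tag{8}$$

By (2), the vector $\beta^*=\beta^*(a)$ minimizes

$$\psi(\beta)+\mu\big[d(\beta)-d(\beta^1)-\langle\nabla d(\beta^1),\beta-\beta^1\rangle\big].$$

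Comparing it with $\beta^0$ and using $\|v\|^2\le n$ gives

$$\psi(\beta^*)+\frac\mu2\|\beta^*-\beta^1\|^2\le\frac{\mu\Lambda\tau^2n}2.\tag{9}$$

In particular $\|\beta^*-\beta^1\|\le\tau\sqrt{\Lambda n}$. By (4), both $\beta^*$ and $\tilde\beta$ lie in the open set $Q'$.

Let $h=\mu(\nabla d(\beta^1)-\nabla d(\beta^*))$. Optimality in (2) says that $\theta+h\in\partial g(\beta^*)$. Equivalently,

$$\beta^*-\beta^0\in\partial\varphi(h).\tag{10}$$

Since $\varphi(0)=0$ and $d$ is $1$-strongly convex,

$$0\le\varphi(h)\le\langle\beta^*-\beta^0,h\rangle\le\tau\langle v,h\rangle-\mu\|\beta^*-\beta^1\|^2.\tag{11}$$

So the penalty is small relative to $t_1(h)-t_0(h)=\langle v,h\rangle$. We next bound this difference from below, using feasibility of the linear program. By (8), Lemma 7(ii), (9) and (4),

$$\frac{\tau-\sqrt n\,\|\beta^*-\beta^1\|}{n^3}\le\frac{\langle\beta^*-\beta^0,h^\circ\rangle}{n^3}\le\psi(\beta^*)\le\frac{\tau}{2n^3}.$$

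Hence $\|\beta^*-\beta^1\|\ge\tau/(2\sqrt n)$, and (11) yields

$$\langle v,h\rangle\ge\frac{\mu\tau}{4n}>0.\tag{12}$$

The decoder forms $\tilde h=\mu(\nabla d(\beta^1)-\nabla d(\tilde\beta))$ and returns

$$\hat t_i=\frac{t_i(\tilde h)-t_0(\tilde h)}{\langle v,\tilde h\rangle}.$$

By the accuracy of $\tilde\beta$ and (12),

$$\|\tilde h-h\|_1\le\sqrt n\,\mu\Lambda\|\tilde\beta-\beta^*\|\le\tau\langle v,h\rangle.$$

Thus $\langle v,\tilde h\rangle\ge\frac12\langle v,h\rangle$. By Lemma 7(i) and (11), the values $t_i(\tilde h)$ satisfy the midpoint system up to $(5n^2+4)\tau\langle v,h\rangle$. A common shift does not affect the constraints, so $\hat t$ satisfies them up to $12n^2\tau$, with $\hat t_0=0$ and $\hat t_1=1$. Lemma 4 now gives a solution with error at most $48\Gamma^2n^2\tau\le\delta$.

Apart from the evaluations of $\nabla d$ and the $O(N\log N)$ routing, every step takes $O(n)$ operations. ∎

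### 3.2 Proof of Corollary 2

**Parts (a) and (b).** Suppose $\Gamma$ and $1/\delta$ are polynomial in $s$. Take $\mu=1/n$ and equality in (4). The entries of $a$ then have $O(\log n)$ bits, and the required accuracy is inverse polynomial. For $B=2$, the least admissible $k$ gives $n=O(s\log^2s)$. For fixed $k$, the least admissible $B$ gives $n=O(s^{1+1/k})$. This proves both lower bounds. The upper bound in (a) is proved in Appendix A.

**Part (c).** Evaluating a circuit of AND and NOT gates is P-complete (Ladner, 1975). Give each of its $m$ gates, inputs included, a variable. Fix the inputs. Impose $z+z'=1$ for a negation $z$ of $z'$, and

$$\max\{0,z'+z''-1\}\le z\le\min\{z',z''\}$$

for a conjunction $z$ of $z'$ and $z''$. Require the output to be at least $1$.

If the circuit accepts, this program is feasible. In any $\delta$-solution, induction shows that the $j$-th gate is within $(2^j-1)\delta$ of its true value. So for $\delta=4^{-m-1}$, a rejecting circuit has no $\delta$-solution.

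Apply the encoding with $k=1$, $B=\Theta(m)$, $\mu=1/n$ and equality in (4). The required accuracy is $2^{-O(\sqrt n)}$. The circuit accepts exactly when the decoder's output is defined and is a $\delta$-solution. For $k=1$ we can take $\pi_1=\pi$ and $\pi_2=\mathrm{id}$, so all paths are explicit. Encoding, decoding and checking then use only sorting, counting and rational arithmetic of polylogarithmic depth, and lie in NC.

**Part (d).** Use the midpoint system $t_j+t_0-2t_{j+1}=0$ for $1\le j\le m=N/8-1$, together with the trivial equalities. It has the solution $t_0=0$, $t_j=2^{1-j}$. Take $\mu=1/n$ and $\tau=1/(2n^4)$. Lemma 7 and (9)–(12) apply unchanged, and $h=\mu(\beta^1-\beta^*)$.

Let $\mathcal K$ be the subspace orthogonal to all active labelings. We show that $h\in\mathcal K$. Let $t'$ be the exact solution with $t'_0=t_0(h)$ and $t'_1=t_1(h)$. Lemma 7(i) and induction give $|t_j(h)-t'_j|\le5n^2\varphi(h)$. Since $\mathbf 0\in\mathcal F$, (7) gives $|X_b-Y_c|\le n\varphi(h)$ in every cell of Property 6(i).

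Reset $X$ and $Y$ to $t'_j$ on the wires of $t_j$, and reset $Y_P$ to $X_P$. The result is a point of $\mathcal K$. By the proof of Lemma 7(i), no value has moved by more than $7n^2\varphi(h)$. So the projection $h'$ of $h$ onto $\mathcal K$ satisfies $\|h-h'\|\le14n^{5/2}\varphi(h)$.

By (9), $\|h'\|_1\le\sqrt n\|h\|\le\mu\tau n\le n^{-2}$. Hence $\varphi(h')=0$ by (6). Now (10) gives

$$\varphi(h)\le\|\beta^*-\beta^0\|\,\|h-h'\|\le28n^3\tau\,\varphi(h).$$

As $28n^3\tau<1$, we get $\varphi(h)=0$ and $h=h'$.

At the center $b$ of the constraint $t_j+t_0-2t_{j+1}=0$, we therefore have

$$h^+_b=t_{j+1}(h)-t_j(h)=-2^{-j}\langle v,h\rangle.$$

These $m$ numbers are nonzero by (12). They are rational, because $\beta^*$ is the unique solution of a rational quadratic program. Their 2-adic valuations are distinct, so they take $\Omega(m^2)$ bits in total. Since $\mu$ and the entries of $\beta^1$ have $O(\log n)$ bits, the same bound holds for $\beta^*$. Finally, $m=\Theta(n/\log^2n)$. ∎

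## 4 Computing a Different Gradient Efficiently

We now prove Theorem 3. Throughout this section, $\mu=\epsilon/(2n)$.

### 4.1 The Smoothing

First smooth within each cell. Let

$$T_b(a^+)=\max\Big\{\langle a^+,\beta\rangle-\frac\mu2\|\beta\|^2:\ \beta\in[0,1]^{n_+},\ \textstyle\sum_i\beta_i=b\Big\}.$$

Its gradient $p_b$ is $\frac1\mu$-Lipschitz in $a^+$. The entries of $p_b$ are $\operatorname{median}(0,(a_i^+-\nu_b)/\mu,1)$, for thresholds $\nu_b$ that decrease with $b$. Hence $\|p_b-p_{b'}\|_1=|b-b'|$. Define $T_c(a^-)$ and its gradient $q_c$ in the same way.

For a cell $\gamma=(b,c)$ and $\zeta\in\mathbb R^2$, put

$$\Phi_a(\gamma)=\Delta(b,c)+T_b(a^+)+T_c(a^-),\qquad E_a(\zeta)=\max_\gamma\ \Phi_a(\gamma)+\langle\zeta,\gamma\rangle.$$

Our smoothing is $G(a)=\mathbb E_\zeta E_a(\zeta)$. For a general table, $\zeta$ is uniform on $[-\frac\mu2,\frac\mu2]^2$. For a Monge table, $\zeta=(\rho,-\rho)$ with $\rho$ uniform on $[-\frac\mu2,\frac\mu2]$; this amounts to giving the classifier a small random intercept. The function $G$ is convex. The quadratic terms and the shift each change (1) by at most $\mu n/2$, so $|G-f|\le\epsilon/2$.

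To bound the curvature, fix $a$, $h$ and $\zeta$, and let $\eta=\|h\|_\infty$. Let $\gamma$ and $\gamma'$ attain $E_{a+h}(\zeta)$ and $E_{a-h}(\zeta)$. The properties of $p_b$ and $q_c$ give

$$E_{a+h}(\zeta)+E_{a-h}(\zeta)\le\Phi_a(\gamma)+\Phi_a(\gamma')+\langle\zeta,\gamma+\gamma'\rangle+\eta\|\gamma-\gamma'\|_1+\frac{n\eta^2}\mu.\tag{13}$$

We have $\|\gamma-\gamma'\|_1=|\langle\sigma,\gamma-\gamma'\rangle|$ for $\sigma=(1,1)$ or for $\sigma=(1,-1)$. For that $\sigma$, the right side of (13) is at most

$$E_a(\zeta+\eta\sigma)+E_a(\zeta-\eta\sigma)+n\eta^2/\mu.$$

For a Monge table, $\sigma=(1,-1)$ always suffices. Indeed, if $\gamma$ and $\gamma'$ are ordered coordinatewise, exchanging their second coordinates does not decrease the right side of (13).

Along a line $\zeta_0+\rho\sigma$, the function $E_a$ is convex and piecewise linear in $\rho$, and its slopes span at most $n$. A jump of size $J$ in slope contributes $J\eta^2$ to the integral over $\rho$ of the nonnegative quantity

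$$E_a(\zeta+\eta\sigma)+E_a(\zeta-\eta\sigma)-2E_a(\zeta).$$

So this integral is at most $n\eta^2$. In the Monge case, the mean of the quantity is at most $n\eta^2/\mu$. The square is covered by the lines with $\zeta_0=(0,r)$, $|r|\le\mu$, so there the mean is at most $2n\eta^2/\mu$ for each $\sigma$. In both cases,

$$G(a+h)+G(a-h)-2G(a)\le5n\|h\|_\infty^2/\mu.$$

For $h=A^\top\mathbf u$, we have $\|h\|_\infty\le2R\|\mathbf u\|/n$, and the right side is at most $40R^2\|\mathbf u\|^2/\epsilon$. A convex function whose second differences are at most $L\|\mathbf u\|^2$ has an $L$-Lipschitz gradient. This proves the smoothness claim, and also shows that $G$ is differentiable.

### 4.2 General Tables

Let $(b,c)$ be a maximizing cell at the random point $\zeta$. Then $\mathbb E(p_b,q_c)$ is a sub-gradient of $G$, and hence equals $\nabla G(a)$.

All the thresholds $\nu_b$ are found by sweeping through the sorted numbers $a_i^+$ and $a_i^+-\mu$. Suppose we know the probability $\alpha_b$ of each value $b$. Then each entry of $\sum_b\alpha_bp_b$ follows from prefix sums of $\alpha_b$ and $\alpha_b\nu_b$ and two binary searches, much as in the ROCArea routine of Zhang et al. (2011). The negative class is treated likewise. This costs $O(n\log n)$.

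It remains to find the law of the maximizing cell. Over the square, the epigraph of $E_a$ is an intersection of $m+4$ half-spaces in $\mathbb R^3$. Such an intersection can be built in $O(m\log(m+1))$ time (Preparata and Muller, 1979). The normalized areas of its projected facets are the required probabilities. This gives the first time bound, which is $O(kn\log n)$ for $\Delta_{B,k}$.

### 4.3 The $F_1$-Score and Other Monge Tables

The $F_1$ loss is $\Delta(b,c)=(b+c)/(2n_+-b+c)$. Its mixed derivative is $-2(b+c)/(2n_+-b+c)^3\le0$, so it is Monge.

For any Monge table, reindex the cells as $\gamma=(b,n_--c)$, and write $|\gamma|$ for the sum of the two coordinates. Then $\Phi_a$ is supermodular, and we must track the maximizers of $\Phi_a(\gamma)+\rho|\gamma|$.

These maximizers are monotone in $\rho$. Let $\gamma$ be optimal at $\rho$, and $\gamma'$ at $\rho'>\rho$. Replacing them by $\gamma\wedge\gamma'$ and $\gamma\vee\gamma'$ raises the sum of the two objectives by at least $(\rho'-\rho)(|\gamma|-|\gamma\wedge\gamma'|)$. Hence $\gamma\le\gamma'$.

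We use two published results.

- The row maxima of a supermodular matrix with sides at most $m$ can be found with $O(m)$ evaluations and operations (Aggarwal et al., 1987).
- Consider a linear program in fixed dimension whose constraints are described by an input of size $m$. Suppose that inputs of constant size describe $O(1)$ constraints, and that a point can be tested against all constraints in $O(m)$ time. Suppose also that the input can be split in $O(m)$ time into $O(1)$ inputs, each smaller by a constant factor, that together describe the same constraints. Then an optimal basis can be found in $O(m)$ expected time (Chan, 2004; Chan et al., 2022, Theorem 4.5).

We recurse in the manner of Kirkpatrick and Seidel (1986). A subproblem is a closed interval $I$ together with a box $[\gamma^{\rm lo},\gamma^{\rm hi}]$ that contains all maximizers for $\rho$ in the interior of $I$. Its size is $m=|\gamma^{\rm hi}|-|\gamma^{\rm lo}|$. If $m=0$, assign the probability $|I|/\mu$ to the single cell. Otherwise choose $j\in\mathbb Z+\frac12$ nearest to $\frac12(|\gamma^{\rm lo}|+|\gamma^{\rm hi}|)$, and solve

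$$\min_{\rho\in I}\ \max_{\gamma^{\rm lo}\le\gamma\le\gamma^{\rm hi}}\ \Phi_a(\gamma)+\rho(|\gamma|-j).$$

This is a linear program in two variables. The box splits into quarters, and the first result above provides the test. So the second result solves it in $O(m)$ expected time.

No slope is zero, so the minimizer $\rho^*$ is unique. Unless $\rho^*$ is the left end of $I$, the optimal basis contains a maximizing cell $\gamma^-$ with $|\gamma^-|<j$. By monotonicity, we may recurse on the part of $I$ to the left of $\rho^*$ with the box $[\gamma^{\rm lo},\gamma^-]$. The right part is symmetric. Both subproblems have size at most $m/2$, so the total expected time is $O(n\log n)$. This completes the proof of Theorem 3. ∎

## 5 Conclusion and Discussion

For PRBEP, the smoothed gradient and the sub-gradient have the same cost. For contingency tables in general, a cheap sub-gradient is compatible with a smoothed gradient that is as hard as linear programming. Extending the guarantee of Zhang et al. (2011) to all tables with logarithmically many cut-offs would give a nearly linear time algorithm for sparse linear programs. Changing to another regular prox-function with a cheap gradient does not remove this obstacle.

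The time lower bounds are conditional on the hardness of linear programming, and Corollary 2(c) rules out fast parallel algorithms only if $\mathrm{NC}\ne\mathrm P$. The output size bound in Corollary 2(d) is unconditional. All of these concern accurate solutions of (2). They do not say that training is hard, and Theorem 3 shows that the accelerated iteration bound can be kept at nearly linear cost per iteration.

Two questions remain open. We do not know the least number of cut-offs that makes (2) P-hard. We also do not know whether (2) itself, with the Euclidean prox-function, can be solved in nearly linear time for the $F_1$-score.

## A The Converse Reduction

We reduce (2), for $d=\frac12\|\beta\|^2$ and the loss $\Delta_{2,k}$, to $O(\log n)$ linear programs of size $n\log^{O(1)}n$. The inputs have $O(\log n)$ bits, and the target accuracy is inverse polynomial.

The optimality condition of (2) is $\beta^*\in\partial f(a-\mu\beta^*)$. So $\beta^*$ also minimizes the $\mu$-strongly convex function

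$$\Psi(\beta)=f(a-\mu\beta)+\frac\mu2\|\beta\|^2$$

over $\mathbb R^n$. Sort $a$ in decreasing order within each class. Then $a-\mu\beta^*$ is sorted too. Otherwise, sorting it would preserve $f$ without increasing its distance from $a$, contradicting uniqueness.

Introduce variables $\beta\in[0,1]^n$, and require $a-\mu\beta$ to be sorted. Define its prefix sums $S_b^+$ and $S_c^-$ by their one-step recurrences. Add a variable $F$ with $F\ge\Delta(b,c)+S^+_b+S^-_c$ in each of the $O(n\log n)$ finite cells. These constraints express $F\ge f(a-\mu\beta)$.

For the squares we use the folding idea of Ben-Tal and Nemirovski (2001), in the sawtooth form of Yarotsky (2017). Let $q(x)=x-x^2$. If $0\le y\le\min\{2x,2-2x\}$, then

$$4q(x)=1-(1-2x)^2\ge1-(1-y)^2=y+q(y),\tag{14}$$

with equality for the largest allowed $y$. For each $i$, add variables with $u_{i0}=\beta_i$ and

$$0\le u_{ij}\le\min\{2u_{i,j-1},\,2-2u_{i,j-1}\}\qquad(1\le j\le J).$$

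Iterating (14) gives $\beta_i^2\le\beta_i-\sum_{j=1}^J4^{-j}u_{ij}$, and the gap can be made at most $4^{-J}$. Hence the linear objective

$$F+\frac\mu2\sum_i\Big(\beta_i-\sum_{j=1}^J4^{-j}u_{ij}\Big)$$

is at least $\Psi(\beta)$ on the feasible set. Its minimum is at most $\Psi(\beta^*)+\mu n4^{-J}$.

Suppose the constraints hold only up to $\delta\le1$. Then (14) holds up to $O(\delta)$, and each $S^\pm$ is within $O(n^2\delta)$ of the corresponding sum of largest entries. So the objective is still at least $\Psi(\beta)-n^{O(1)}\delta$.

At an optimum all variables are polynomially bounded, so we can rescale them to $[0,1]$ and clear denominators. Now bisect on an upper bound for the objective. At each step, run the solver for its allotted time and check whether it has returned a $\delta$-solution; failure certifies infeasibility. After $O(\log n)$ steps, with $\delta$ inverse polynomial, we obtain $\beta$ with

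$$\frac\mu2\|\beta-\beta^*\|^2\le\Psi(\beta)-\Psi(\beta^*)\le n^{O(1)}(\delta+4^{-J}).$$

Taking $J=O(\log n)$ and a small enough inverse polynomial $\delta$ gives the target accuracy. Each program has $O(n\log n)$ nonzero entries of $O(\log n)$ bits. This proves the upper bound in Corollary 2(a). ∎
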